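# NOTE ON THE LIMIT POINTS OF THE MAXIMUM LIKELIHOOD ESTIMATE FOR OVERFITTED MIXTURES

Claude

*Autonomous unpublished manuscript*

The almost sure limit points of the maximum likelihood estimate are determined for a mixture fitted with a fixed, excessive number of components. They are exactly the representations of the true mixture in which at most two components are split, each into two parts. The component parameter ranges over a compact rectangle, the true values are interior, and smoothness, moment and linear independence conditions are assumed. Consequences are drawn for counting clusters and for rates of convergence.

*Key words and phrases.* Clustering, limit points, maximum likelihood, overfitted mixtures, recurrence.

## 1. Introduction.

Redner [11], extending the work of Wald [14], showed that the maximum likelihood estimate in a compact mixture family converges almost surely to the set $C$ of all parameters representing the true distribution. When too many components are fitted this set is large. A surplus component may have weight zero, or it may take any share of the weight of a true component. Redner identifies $C$ to a point. We ask instead which points of $C$ the estimate actually approaches.

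Rousseau and Mengersen [12] studied a Bayesian counterpart of this question, with convergence in probability. For maximum likelihood, later work concerns the discrepancy from the truth. Chen [2] and Ho and Nguyen [6] obtained rates for the mixing measure, and Gassiat and van Handel [4] obtained iterated logarithm bounds for the likelihood ratio. Le, Pham, Rinaldo and Ho [8] found the weak limits of the normalized density error and of the quadratic Wasserstein error. These results do not distinguish between the points of $C$, and the set of limit points does not seem to have been determined. We find it here for smooth families in any dimension.

Let $f(x,\theta)$, $\theta\in\Omega$, be positive densities with respect to a $\sigma$-finite measure $\mu$, and put $g(x,G)=\int f(x,\theta)\,dG(\theta)$. The observations $X_1,X_2,\ldots$ are independent with density $g(x,G_0)$, where
$$G_0=\sum_{j=1}^k p_j\delta_{t_j},$$
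the $p_j$ are positive and the $t_j$ are distinct. Put $\psi_i(\theta)=f(X_i,\theta)/g(X_i,G_0)$, and let $\|\cdot\|_r$ be the norm of $C^r(\Omega)$. The following assumptions are in force throughout.

ASSUMPTION 1. $\Omega$ is a compact rectangle in $\mathbb R^d$ with $t_1,\ldots,t_k$ in its interior.

ASSUMPTION 2. Each $f(x,\cdot)$ is infinitely differentiable on a neighborhood of $\Omega$, and $E\|\psi_1\|_r^p<\infty$ for all $r$ and $p\ge1$.

ASSUMPTION 3. The functions $f(\cdot,\theta)$, $\theta\in\Omega$, together with their partial derivatives of all orders in $\theta$, are linearly independent modulo $\mu$-null sets.

Fix $m>k$. Let $\Gamma$ be the set of $\gamma=(\alpha_1,\ldots,\alpha_m,\theta_1,\ldots,\theta_m)$ with $\alpha_i\ge0$, $\sum\alpha_i=1$ and $\theta_i\in\Omega$. Put $G_\gamma=\sum\alpha_i\delta_{\theta_i}$, so that $C=\{\gamma:G_\gamma=G_0\}$.

Let $\bar\gamma_N$ maximize the likelihood of $X_1,\ldots,X_N$ over $\Gamma$, and let $\bar G_N$ be its mixing measure. We always merge identical components, so that the positive weights of $\bar\gamma_N$ sit at distinct points. All results hold for every choice of maximizers.

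Two known theorems will be used. The bound in the first follows from Micchelli's integral formula [10]. The second is quoted in the form given in [1, (1.1)].

THEOREM 1. (Kergin [7]). *Given a list of $R$ points of $\Omega$ and $F\in C^R(\Omega)$, there is a polynomial of degree less than $R$ whose derivatives of order less than $i$ agree with those of $F$ at each point listed $i$ times. Its coefficients are bounded by $c\|F\|_R$, where $c$ depends only on $\Omega$ and $R$.*

THEOREM 2. (Zaitsev [15]). *Let $S$ be a sum of independent centered vectors in $\mathbb R^l$, each of length at most $b$. For each $t>0$ it can be coupled with a centered normal vector $S'$ of the same covariance so that*
$$P\{|S-S'|>t\}\le c_1l^2\exp\{-c_2t/(l^2b)\},$$
*where $c_1$ and $c_2$ are positive universal constants.*

## 2. A refinement of Redner's theorem.

Let $C_2$ be the set of $\gamma\in C$ such that

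(a) each $t_j$ carries at most two of the positive weights of $\gamma$, and

(b) at most two of the $t_j$ carry two positive weights.

This set is closed. It equals $C$ if $m=k+1$ and is smaller otherwise.

THEOREM 3. *Under Assumptions 1–3, with probability one the limit points of $\bar\gamma_N$ are, up to relabeling of the components, exactly the points of $C_2$.*

Thus the estimate is strongly consistent when only $C_2$ is identified to a point. No smaller closed set invariant under relabeling will do.

The idea of the proof is as follows. Splitting a component in two imposes one equation on the empirical process, and splitting it in three imposes at least three. A random walk keeps returning to within a negative power of $N$ of a target of codimension two, as in Spitzer's theorem [13] on planar Brownian motion. It does not do so in codimension three. Lemmas 4 and 5 make this precise, after three preliminary lemmas.

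Put $R=12m$ and $\|\cdot\|=\|\cdot\|_R$. The letters $c,c'$ denote positive constants which may change from line to line. Let $\mathcal D$ be the class of functionals $F\mapsto\sigma F$ which are linear combinations of values and derivatives of order at most five, taken at no more than $2m$ points of $\Omega$. For functionals $\sigma$ on $C^R(\Omega)$ define
$$|\sigma|^2=E(\sigma\psi_1)^2,\qquad (K\sigma)(\theta)=E\{\psi_1(\theta)\,\sigma\psi_1\}.$$
Then $\tau K\sigma$ is the inner product belonging to $|\cdot|$, and $\|K\sigma\|\le c|\sigma|$.

The first lemma uses Kergin interpolation to handle colliding points, an idea of Gass and Stecconi [3].

LEMMA 1. *For $\sigma\in\mathcal D$ we have $|\sigma F|\le c|\sigma|\,\|F\|$. If the supporting points are at mutual distances at least $\lambda$, where $\lambda\le1$, then the coefficients of $\sigma$ are bounded by $c\lambda^{-R}|\sigma|$.*

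PROOF. Let $[\sigma]$ be the largest absolute value of $\sigma$ on a monomial of degree less than $R$. Listing each point six times in Theorem 1 gives $|\sigma F|\le c[\sigma]\|F\|$.

Suppose that $[\sigma_i]=1$ and $|\sigma_i|\to0$. Along a subsequence the supporting points converge and $\sigma_iF\to\sigma F$ for all $F\in C^R(\Omega)$. The limit is a nonzero distribution with finite support, hence a finite combination of derivatives at points. Fatou's lemma gives $|\sigma|=0$, contrary to Assumption 3. Thus $[\sigma]\le c|\sigma|$.

For the second statement, take $F$ to be a monomial times a cutoff function at scale $\lambda$. ∎

Put $S_N=\sum_{i\le N}(\psi_i-1)$ and $Z_N=N^{-1/2}S_N$. Put $\sigma_G=N^{1/2}(G-G_0)$ and $\bar\sigma_N=\sigma_{\bar G_N}$. The log likelihood ratio and Lindsay's gradient function [9] are
$$L_N(G)=\sum_{i\le N}\log\frac{g(X_i,G)}{g(X_i,G_0)},\qquad D_N(\theta)=N^{-1/2}\sum_{i\le N}\Big\{\frac{f(X_i,\theta)}{g(X_i,\bar G_N)}-1\Big\}.$$
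By the likelihood equations, $D_N$ vanishes at every atom of $\bar G_N$. So do its first derivatives along the face of $\Omega$ which has that atom in its relative interior. Here $\Omega$ itself counts as a face.

The next lemma is the usual quadratic expansion (compare [8]) with an error rate.

LEMMA 2. *Almost surely $\|Z_N\|+|\bar\sigma_N|=O((\log\log N)^{1/2})$, and for all large $N$*
$$\big|L_N(G)-\sigma_GZ_N+\tfrac12|\sigma_G|^2\big|\le N^{-2/5},\tag{1}$$
$$\|D_N-Z_N+K\bar\sigma_N\|\le N^{-2/5}.\tag{2}$$
*Here $G$ is any mixing measure with at most $m$ atoms and $|\sigma_G|\le N^{0.01}$.*

PROOF. Apply the law of the iterated logarithm in Sobolev spaces of high order. It gives the bound on $Z_N$. It also shows that $N^{-1}\sum\psi_i(\theta)\psi_i(\theta')$ is within $O(N^{-1/2}\log N)$ of its mean in $C^{2R}(\Omega^2)$. By Assumption 2, $\max_{i\le N}\|\psi_i\|=o(N^{0.01})$.

Let $\sigma\in\mathcal D$ satisfy $\sigma1=0$ and $|\sigma|\le N^{0.01}$, and put $y_i=N^{-1/2}\sigma\psi_i$. Lemma 1 gives $\max|y_i|=O(N^{-0.48})$ and, uniformly in $\sigma$,
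$$\sum\log(1+y_i)=\sigma Z_N-\tfrac12|\sigma|^2\{1+O(N^{-0.48})\}.$$
This proves (1).

By concavity the left side is nonnegative for $\sigma=t\bar\sigma_N$, $0\le t\le1$. Choose $t$ so that $|\sigma|=\min(|\bar\sigma_N|,N^{0.01})$. Lemma 1 then gives $|\sigma|\le c\|Z_N\|$, and hence $|\bar\sigma_N|\le c\|Z_N\|$.

Finally, for $\sigma=\bar\sigma_N$,
$$D_N=Z_N-N^{-1/2}\sum\psi_iy_i+N^{-1/2}\sum\psi_iy_i^2/(1+y_i),$$
and the same estimates give (2). ∎

Call $N$ *regular* if (1) and (2) hold and $\|Z_N\|+|\bar\sigma_N|\le\log N$. Almost surely all large $N$ are regular.

The inequalities of Doob and Burkholder in a Sobolev space give, for every $p\ge2$,
$$E\max_{i\le n}\|S_i\|^p\le c_pn^{p/2}.\tag{3}$$
Let $U$ be the centered Gaussian random function with the covariance of $\psi_1$.

LEMMA 3. *For every $p$ and $1\le n\le N$ there is a coupling with*
$$P\{\|S_n-n^{1/2}U\|>N^{1/10}\}\le c_pN^{-p}.$$

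PROOF. Work in a Hilbert Sobolev space whose norm dominates $\|\cdot\|$, and project orthogonally on the polynomials of degree at most $N^{0.01/d}$. This subspace has dimension $O(N^{0.01})$. By Jackson's theorem the projection changes $F$ by at most $cN^{-1}\|F\|_r$, for a suitable fixed $r$.

Truncate each projected summand at length $N^{0.01}$ and center it. The total change in a summand is centered and has $L^p$ norm $O(N^{-1})$ for every $p$. The change in $S_n$ therefore has $L^p$ norm $O(N^{-1/2})$. The same holds for the Gaussian counterparts, if they are given the joint covariance of the old and new sums. Now apply Theorem 2 to the new sum with $t=N^{1/10}/3$. ∎

We can now exclude the points outside $C_2$. Fix $0<\beta<\frac12$, and call an atom of $\bar G_N$ *heavy* if its weight is at least $N^{-\beta}$. Let $m_j$ be the number of heavy atoms whose nearest true atom is $t_j$.

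LEMMA 4. *Almost surely, for all large $N$, every $m_j$ is 1 or 2 and at most two of them equal 2. Moreover $P\{m_1=\cdots=m_k=1\}\to1$.*

PROOF. Let $n$ be a large power of 2 and let $N\in[n,2n)$ be regular. Write $D=D_N$ and $\bar G_N=\sum\alpha_i\delta_{\theta_i}$.

*Step 1. Choice of scales.* Lemma 1 with $F=\prod_j|\theta-t_j|^2$ gives
$$N^{1/2}\sum_i\alpha_i\min_j|\theta_i-t_j|^2\le c|\bar\sigma_N|.\tag{4}$$
Hence each heavy atom is within $n^{-\beta'}$ of some $t_j$, where $\beta'=(1-2\beta)/8$. Lemma 1 with fixed cutoff functions shows that every $m_j\ge1$.

Consider the mutual distances of the points $\theta_i,t_j$ and the absolute eigenvalues of the matrices $H_j=\nabla^2D(t_j)$. There are at most $Q=Q(m,d)$ such numbers. Let $B$ be a large constant. Among the $Q+1$ disjoint intervals
$$(\lambda^B,\lambda),\qquad \lambda=n^{-\beta'B^{-l}},\quad l=1,\ldots,Q+1,$$
there is one which contains none of these numbers. For this $\lambda$ put
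$$h=\lambda^B,\qquad \varepsilon=h^{1/4}.$$
Note that $h\ge n^{-\beta'}\ge n^{-1/8}$.

We write $\tilde O(x)$ for a quantity bounded by $\lambda^{-c}x$ for large $n$, where *$c$ does not depend on $B$*. For example $\|D\|=\tilde O(1)$. Only finitely many such bounds occur, so we can take $B$ so large that each $\tilde O(\varepsilon)$ below is at most $\lambda$.

Being within distance $h$ is an equivalence relation on the points $\theta_i,t_j$. Let $\ell_j\ge m_j$ be the number of atoms in the class of $t_j$. Let $\bar p_j$ be their mass and $\bar t_j$ their barycenter. Summing over this class, put
$$a_j=N^{1/2}(\bar p_j-p_j),\qquad b_j=N^{1/2}\bar p_j(\bar t_j-t_j),\qquad A_j=N^{1/2}\sum\alpha_i(\theta_i-\bar t_j)(\theta_i-\bar t_j)^T.$$
Choose atoms $u_1,\ldots,u_q$, one from each remaining class, and let $N^{-1/2}w_i$ be the mass of the class of $u_i$. Then $\sum a_j+\sum w_i=0$.

By (4), $A_j$ and $w_i$ are $\tilde O(1)$. So are $a_j$ and $b_j$, by Lemma 1 with cutoff functions at scale $\lambda$. Taylor's formula gives $\bar\sigma_NF=\sigma^\circ F+\tilde O(h)\|F\|$, where
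$$\sigma^\circ F=\sum_j\big\{a_jF(t_j)+b_j\cdot\nabla F(t_j)+\tfrac12\operatorname{tr}A_j\nabla^2F(t_j)\big\}+\sum_iw_iF(u_i).$$

Let $P_j$ consist of the terms of degrees 2 to 5 in the Taylor expansion of $D$ at $t_j$, and let $M$ be the dimension of the space of such polynomials. Put $\Delta_j=0$, 1 or 3 according as $\ell_j=1$, $\ell_j=2$ or $\ell_j\ge3$. Steps 2 and 3 prove the following.

*Claim.* The pair $(A_j,P_j)$ lies within $\tilde O(\varepsilon)$ of a set of $\tilde O(\varepsilon^{\Delta_j-M})$ points which, given $n$, $l$ and $\ell_j$, is not random.

*Step 2. The cubic terms.* Drop the index $j$. Let $V$ be spanned by the eigenvectors of $H$ with absolute eigenvalue at most $h$, and let $\Pi$ be the projection on $V$.

Let $e$ be the unit vector along the line joining two atoms of the class. Since $\nabla D$ vanishes at both atoms, $He=\tilde O(h)$, and so $e-\Pi e=\tilde O(h)$. In particular $V\ne0$ if $\ell\ge2$. The matrix $A$ is a nonnegative combination of these matrices $ee^T$, and therefore $A-\Pi A\Pi=\tilde O(h)$.

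Since $A$ has rank at most $\ell-1$, the range of $\Pi A\Pi$ lies in a subspace $V'\subset V$ of dimension
$$s=\min(\dim V,\ell-1).$$
We show that
$$\partial_e^3D(t)=\tilde O(\varepsilon)\quad\text{for every unit vector }e\in V'.\tag{5}$$

Let $\Pi'$ be the projection on $V'$ and let $A'=\Pi A\Pi+\varepsilon^2\Pi'$. Taking the inverse on $V'$, put $\kappa_1=1/(e^TA'^{-1}e)\ge\varepsilon^2$. Then $A'-\kappa_1ee^T$ is positive semidefinite of rank $s-1$. Thus $A'=\sum_{i\le s}\kappa_ie_ie_i^T$ with unit vectors $e_i$, where $e_1=e$ and $0\le\kappa_i=\tilde O(1)$.

Put $r_1=\pm\varepsilon$ and $r_i=h$ for $i>1$. Replace the class by atoms at $\bar t+r_ie_i$ of weights $N^{-1/2}\kappa_i/r_i^2$, and one further atom which restores the mass and barycenter. The first $s$ weights are $\tilde O(h^2)$, and the last atom is within $\tilde O(N^{-1/2}/h)$ of $\bar t$. As $s+1\le\ell$, the result is a mixing measure with at most $m$ atoms.

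Let $\tau$ be the resulting change in $\bar\sigma_N$. Since $h\le\kappa_1\varepsilon^2$, Taylor's formula gives
$$\tau F=\tfrac12\varepsilon^2\operatorname{tr}\Pi'\nabla^2F(t)\pm\tfrac16\kappa_1\varepsilon\,\partial_e^3F(t)+\tilde O(\kappa_1\varepsilon^2)\|F\|.$$
Hence $|\tau|^2=\tilde O(\kappa_1\varepsilon^2)$. The likelihood cannot have increased, so (1) and (2) give
$$0\ge\tau D-\tfrac12|\tau|^2-cN^{-2/5}=\pm\tfrac16\kappa_1\varepsilon\,\partial_e^3D(t)+\tilde O(\kappa_1\varepsilon^2).$$
Using both signs proves (5).

Up to an error $\tilde O(\varepsilon)$, then, $A$ is a symmetric matrix on $V'$, $H$ is a symmetric matrix on its orthogonal complement, and the cubic part of $P$ vanishes on $V'$. The triple $(V',A,H)$ has
$$s(d-s)+\tfrac12s(s+1)+\tfrac12(d-s)(d-s+1)=\tfrac12d(d+1)$$
parameters, as many as an unrestricted $H$. The cubic part loses $\binom{s+2}{3}$ parameters.

The subspace $V'$ ranges over a compact manifold, and the other parameters range over balls of radius $\tilde O(1)$ in linear spaces. So the pairs $(A,P)$ are covered to accuracy $\tilde O(\varepsilon)$ by $\tilde O(\varepsilon^{\binom{s+2}{3}-M})$ points. The binomial coefficient is 0 for $s=0$, 1 for $s=1$, and at least 4 for $s\ge2$. This proves the claim unless $\ell\ge3$ and $\dim V=1$.

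*Step 3. Three atoms along a curve.* In the remaining case take the origin at an atom of the class, with a coordinate $x$ along $V$ and coordinates $y$ orthogonal to it. (If $d=1$, omit all terms involving $y$.) At the origin $D_y=0$, $D_{xy}=\tilde O(h)$ and $D_{yy}^{-1}=\tilde O(1)$.

By the implicit function theorem, the solutions of $D_y=0$ in a neighborhood of radius $\lambda^c$ form a curve $y(x)$ whose first six derivatives are $\tilde O(1)$. For large $B$ all atoms of the class lie on this curve. Thus $\varphi(x)=D(x,y(x))$ has three double zeros in $[-2h,2h]$. By Rolle's theorem $\varphi^{(4)}(0)$ and $\varphi^{(5)}(0)$ are $\tilde O(h)$.

Now $y'(0)=\tilde O(h)$ and $y''(0)=v+\tilde O(h)$, where $v=-D_{yy}^{-1}D_{xxy}$. On expanding $\varphi$, the terms in $y'''(0)$ cancel up to $\tilde O(h)$, and we obtain
$$D_{xxxx}+3D_{xxy}\cdot v=\tilde O(h),\qquad D_{xxxxx}+10D_{xxxy}\cdot v+15\,v^TD_{xyy}v=\tilde O(h).$$
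The same relations hold at $t$, which is within $h$ of the origin. They determine two more coefficients of $P$ as functions of the others, with local Lipschitz constants $\tilde O(1)$. This saves a factor $\varepsilon^2$ in the covering and proves the claim.

*Step 4. Counting.* Fix $l$, the $\ell_j$, $q$, and the faces of $\Omega$ having the $u_i$ in their relative interiors. There are boundedly many choices. Let $d_i$ be the dimensions of these faces and put $\Delta=\sum\Delta_j$.

Let $J_uF$ list the derivatives of orders 0 to 5 of $F$ at each $t_j$, omitting the value $F(t_1)$, together with the value and the $d_i$ tangential derivatives at each $u_i$. This vector has
$$\nu=k(1+d+M)+\sum_i(1+d_i)-1$$
coordinates. The likelihood equations determine $J_uD$ from the $P_j$ up to $\tilde O(h)$. By (2),
$$J_uZ_N=J_uK\sigma^\circ+J_uD+\tilde O(h).$$

The variables $a,b,w,u$ have $\nu-kM$ free coordinates. Take an $\varepsilon$-net of their possible values and use the claim. We obtain a nonrandom list of $\tilde O(\varepsilon^{\Delta-\nu})$ pairs $(u,z)$, one of which satisfies
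$$J_uZ_N-z=\tilde O(\varepsilon).\tag{6}$$
In each pair the points $u_i,t_j$ are at mutual distances at least $\lambda$.

Let $\tau$ be a linear combination of the coordinates of $J_u$. The variance of $\tau U$ is $|\tau'|^2$, where $\tau'=\tau-(\tau1)G_0$. The coefficient of $F(t_1)$ in $\tau'$ is $-p_1\tau1$, so Lemma 1 shows that all coefficients of $\tau$ are $\tilde O(|\tau'|)$. Hence $J_uU$ has a density bounded by $\tilde O(1)$.

By Lemma 3, (6) has probability $\tilde O(\varepsilon^\nu)$ for a given $N$ and a given pair. The union over the list has probability $\tilde O(\varepsilon^\Delta)$, which tends to zero if $\Delta\ge1$. This proves the last assertion of the lemma.

For the first assertion take a grid of $O(\varepsilon^{-2})$ integers in $[n,2n)$ with spacing $\lceil\varepsilon^2n\rceil$. Apply (3) with $p$ large. Outside an event of probability at most $\lambda$, every $Z_N$ in this block is within $\varepsilon/\lambda$ of its value at the preceding grid point. Then (6) holds at a grid point, and this has probability $\tilde O(\varepsilon^{\Delta-2})$.

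If $\Delta\ge3$ the total probability is at most $2\lambda$, which is summable over the powers $n$ of 2. By the Borel–Cantelli lemma $\Delta\le2$ for all large $N$. Since $1\le m_j\le\ell_j$, the lemma follows. ∎

It remains to reach the points of $C_2$. Fix $s$ with $0\le s\le\min(2,k,m-k)$, and put $q=m-k-s$. Let $\xi$ consist of

- numbers $a_j$ and vectors $b_j$, for $j\le k$;
- vectors $v_j$ and numbers $z_j$, for $j\le s$;
- numbers $w_i$ and points $u_i$, for $i\le q$.

We eliminate $a_1$ by the relation $\sum a_j+\sum w_i=0$.

With $y=N^{-1/2}$, define $G_N(\xi)$ as follows. It has mass $yw_i$ at $u_i$. For $j>s$ it has mass $p_j+ya_j$ at $t_j+yb_j$. For $j\le s$ this mass is divided, without moving its barycenter, between the two points $t_j+yb_j+x_\pm v_j$, where $x_-<0<x_+$ are the roots of $x^2-z_jx-y$. The two proportions are
$$\tfrac12\big\{1\mp\zeta_j(\zeta_j^2+4)^{-1/2}\big\},\qquad \zeta_j=N^{1/4}z_j.\tag{7}$$

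Let $\xi^*$ be a point with $b_j=0$, $z_j=0$, $v_j=v^*\ne0$, $w_i=1$, and $a_j=0$ for $j>1$. Its coordinates $u_i^*$ are to be distinct interior points other than the $t_j$.

LEMMA 5. *Let $\zeta^*\in\mathbb R^s$ and $\eta>0$. Almost surely there are infinitely many $N$ for which every maximizer is of the form $G_N(\xi)$ with $|\xi-\xi^*|<\eta$ and $|N^{1/4}z-\zeta^*|<\eta$.*

PROOF. *Step 1. The limiting likelihood equations.* Put $\sigma_y(\xi)=\sigma_{G_N(\xi)}$ and $F_j(x)=F(t_j+yb_j+xv_j)$. With square brackets denoting divided differences,
$$\sigma_y(\xi)F=\sum_{j\le k}\frac{(p_j+ya_j)F(t_j+yb_j)-p_jF(t_j)}{y}+\sum_{j\le s}(p_j+ya_j)F_j[0,x_-,x_+]+\sum_iw_iF(u_i).$$
For polynomial $F$,
$$F_j[0,x_-,x_+]=\frac1{2\pi i}\oint\frac{F_j(x)\,dx}{x(x^2-z_jx-y)}.$$
Differentiation under this integral again yields divided differences, so derivatives of order at most three in $(\xi,y)$ are bounded by $c\|F\|$. Polynomials are dense in $C^R(\Omega)$. Hence $\sigma_y(\xi)$ extends to $y=0$ as a twice continuously differentiable map into the dual of $C^R(\Omega)$, for $\xi$ near $\xi^*$ and small $y\ge0$.

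Put $\sigma^*=\sigma_0(\xi^*)$ and $Z^*=K\sigma^*$. At $\xi^*$, the derivatives of $\sigma_0(\xi)F$ in $a_j$, $w_i$, $u_i$, $b_j$, $v_j$ and $z_j$ are respectively
$$F(t_j)-F(t_1),\quad F(u_i^*)-F(t_1),\quad \nabla F(u_i^*),\quad p_j\nabla F(t_j),\quad p_j\nabla^2F(t_j)v^*,\quad \tfrac16p_j\partial_{v^*}^3F(t_j).$$
By Assumption 3 their Gram matrix $I$ is nonsingular. Define
$$\Psi(\xi,Z)=\nabla_\xi\sigma_0(\xi)\,\{Z-K\sigma_0(\xi)\}.$$
At $(\xi^*,Z^*)$ we have $\Psi=0$ and $\partial\Psi/\partial\xi=-I$. The implicit function theorem gives a continuously differentiable solution $\xi=\Xi(Z)$ of $\Psi=0$, and near $(\xi^*,Z^*)$
$$|\xi-\Xi(Z)|\le c|\Psi(\xi,Z)|.\tag{8}$$

Let $\Phi(Z)\in\mathbb R^s$ consist of the $z$-coordinates of $\Xi(Z)$, and let $\tau_j=\partial\sigma_0/\partial z_j$ at $\xi^*$. Then $\Phi(Z^*)=0$, and the derivatives of $\Phi$ at $Z^*$ in the directions $K\tau_1,\ldots,K\tau_s$ form the identity matrix.

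Take $\rho$ so small that on the ball $\|Z-Z^*\|\le3\rho$ the map $\Phi$ is Lipschitz and this matrix is within $\frac12$ of the identity in operator norm. Define
$$E_N=\{\|Z_N-Z^*\|\le2\rho,\ \ |N^{1/4}\Phi(Z_N)-\zeta^*|\le\eta/2\}.$$

*Step 2. For small $\rho$ and large regular $N$, the event $E_N$ implies the required form.* Compare $\bar G_N$ with $G_N(\xi^*)$ by means of (1). This gives
$$\tfrac12|\bar\sigma_N-\sigma^*|^2\le(\bar\sigma_N-\sigma^*)(Z_N-Z^*)+o(1).$$
By Lemma 1, $|\bar\sigma_N-\sigma^*|\le c\rho+o(1)$.

Consider any sequence of measures $G$ with at most $m$ atoms, along which $N\to\infty$ and $|\sigma_G-\sigma^*|\to0$. We show that eventually $G=G_N(\xi)$ with $\xi\to\xi^*$.

Surround the $t_j$ and $u_i^*$ by small disjoint balls, and apply Lemma 1 to cutoff functions times polynomials of degree at most two. We find the following.

- The mass outside the balls is $o(y)$.
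- The ball about $u_i^*$ has mass $y+o(y)$.
- The ball about $t_j$ has mass $p_j+ya_j^*+o(y)$ and barycenter $t_j+o(y)$.
- For $j\le s$, the covariance matrix within that ball is $yv^*v^{*T}+o(y)$.

So each ball contains an atom, and $s$ of them contain at least two. This accounts for all $m$ atoms. As the balls are arbitrarily small, the atoms converge to the centers. For $j\le s$ write the covariance as $yv_jv_j^T$ with $v_j\to v^*$. Then $x_+x_-=-y$ and $z_j=x_++x_-\to0$, as required.

Consequently, if $\rho$ is small enough, then $\bar G_N=G_N(\xi)$ with $\xi$ in any prescribed neighborhood of $\xi^*$. The likelihood equations in $\xi$ read $\nabla_\xi\sigma_y(\xi)D_N=0$. By (2) they imply $\Psi(\xi,Z_N)=O(N^{-2/5})$. By (8),
$$z-\Phi(Z_N)=O(N^{-2/5})=o(N^{-1/4}),$$
and hence $|N^{1/4}z-\zeta^*|<\eta$.

*Step 3. The probability of $E_N$.* Since $\tau_j1=0$, Gaussian regression on the variables $\tau_jU$ gives
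$$U=\sum_{j\le s}Y_jK\tau_j+U',$$
where $Y$ is a nondegenerate normal vector independent of $U'$.

Let $F$ be a fixed function and $0<\kappa\le1$. Given $U'$, the values of $\kappa Y$ for which $F+\kappa U$ lies in the ball of radius $3\rho$ about $Z^*$ form a convex set. On it $\Phi$ changes distances by factors between $\frac12$ and $\frac32$. Therefore
$$P\{\|F+\kappa U-Z^*\|\le3\rho,\ |\Phi(F+\kappa U)-z|\le t\}\le c(t/\kappa)^s.\tag{9}$$

Next, $Z^*=E\{U\,\sigma^*U\}$ belongs to the Cameron–Martin space of $U$, and so to its support. Let $Y^*$ and $U'^*$ be the parts of $Z^*$ in the decomposition above. Every neighborhood of $U'^*$ has positive probability for $U'$.

For $U'$ in a sufficiently small such neighborhood, consider $Y\mapsto\Phi(U)$ on a fixed small ball about $Y^*$. This map is the identity plus a map with Lipschitz constant $\frac12$, and it is close to zero at $Y^*$. Its image therefore contains a fixed ball about zero. Since it expands distances by at most $\frac32$, for small $|z|$ and $t$ we have
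$$P\{\|U-Z^*\|\le\rho,\ |\Phi(U)-z|\le t\}\ge c't^s.\tag{10}$$

After division by $N^{1/2}$, the coupling error in Lemma 3 is $N^{-2/5}=o(N^{-1/4})$. Apply that lemma to $S_N$ with (10). Apply it also to $S_N-S_n$ with (9), taking $F=N^{-1/2}S_n$ and $\kappa^2=(N-n)/N$. For $N\ge N_0$ and $0\le n<N$ we get
$$P(E_N)\ge c'N^{-s/4},\qquad P(E_N\mid X_1,\ldots,X_n)\le cN^{-s/4}\frac N{N-n}.\tag{11}$$
The second inequality is where $s\le2$ is used.

*Step 4. Recurrence.* Put
$$T=\sum_{N=N_0}^{N_1}\frac{N^{s/4}}{N\log N}\,1_{E_N},\qquad \Lambda=\sum_{N=N_0}^{N_1}\frac1{N\log N}.$$
Then $ET\ge c'\Lambda$, and $\Lambda\to\infty$ as $N_1\to\infty$. Using (11) and $N/(N-n)=1+n/(N-n)$, we find
$$ET^2\le c+c\Lambda^2+c\sum_{N=N_0}^{N_1}\frac1{N\log N}\sum_{n=N_0}^{N-1}\frac1{(N-n)\log n}.$$
The inner sum is bounded, as one sees by dividing it at $n=N/2$. Thus $ET^2\le c(ET)^2$ for large $N_1$.

By the Paley–Zygmund inequality, $P\{T\ge ET/2\}$ stays bounded away from zero. Hence infinitely many $E_N$ occur with positive probability, and by Step 2 the event in the lemma has positive probability. That event is unchanged by finite permutations of the observations. The Hewitt–Savage law shows that its probability is one. ∎

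PROOF OF THEOREM 3. By Lemmas 1 and 2, $\bar G_N\to G_0$ weakly, so every limit point lies in $C$. Its positive weights are limits of the weights of distinct heavy atoms. By Lemma 4 it lies in $C_2$.

Conversely, take $\gamma\in C_2$ whose components of weight zero sit at distinct interior points other than the $t_j$. Number the true atoms so that the split ones come first, and choose $\zeta^*$ so that (7) gives the proportions in $\gamma$. Lemma 5, with $\eta=1,\frac12,\frac13,\ldots$, shows that $\gamma$ is almost surely a limit point up to relabeling. Countably many such $\gamma$ are dense in $C_2$, and the set of limit points is closed. ∎

## 3. Applications to clustering and to rates of convergence.

Redner [11, Theorem 6] obtains a strongly consistent estimate of the number of clusters by maximizing the likelihood subject to lower bounds on the positive weights and on the separation of the components. A simpler procedure is to maximize without constraints and then discard the small weights. The next theorem shows exactly what is lost.

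THEOREM 4. *Let Assumptions 1–3 hold. Let $k_N$ be the number of weights of $\bar\gamma_N$ which are at least $\varepsilon_N$, where $N^{-\beta}\le\varepsilon_N\le\frac13\min_jp_j$ for some $\beta\in(0,\frac12)$ and all large $N$. Then $P\{k_N=k\}\to1$, but almost surely*
$$\liminf k_N=k,\qquad \limsup k_N=k+\min(2,\,k,\,m-k).$$

PROOF. By Lemma 4, eventually at most two heavy atoms lie near each $t_j$. Their total weight tends to $p_j$, so at least one of them is counted. Thus $k\le k_N\le\sum m_j$ for large $N$. Lemma 4 now gives the convergence in probability, hence the lower limit, and the upper bound for the upper limit. The bound is attained by Lemma 5 with $s=\min(2,k,m-k)$ and $\zeta^*=0$. ∎

So this count is weakly but not strongly consistent. However large $m$ and $d$ may be, it eventually errs by at most two.

The exceptional sample sizes also change the rate of convergence by a power of $N$. Let $W_1$ denote the Wasserstein distance of order one.

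THEOREM 5. *Under Assumptions 1–3, $N^\beta W_1(\bar G_N,G_0)\to0$ in probability for every $\beta<\frac12$. Almost surely,*
$$\limsup N^{1/4}W_1(\bar G_N,G_0)=\infty\qquad\text{and}\qquad W_1(\bar G_N,G_0)=O\big((N^{-1}\log\log N)^{1/4}\big).$$

PROOF. Suppose that $N$ is regular and all $m_j=1$. The atoms which are not heavy have total mass at most $mN^{-\beta}$. Apply Lemma 1 to fixed cutoff functions times affine functions. It shows that the weight and position of the $j$th heavy atom are within $cN^{-\beta}$ of $p_j$ and $t_j$. Hence $W_1\le cN^{-\beta}$. Since $\beta$ is arbitrary, Lemma 4 gives the first assertion.

Lemma 5 with $s=1$, $\zeta^*=0$ and small $\eta$ shows that $N^{1/4}W_1\ge p_1|v^*|/2$ infinitely often. Since $v^*$ is arbitrary, the upper limit is infinite.

Finally, by (4), moving each atom to the nearest $t_j$ costs at most $c(N^{-1/2}|\bar\sigma_N|)^{1/2}$. By (4) and Lemma 1, the remaining discrepancies of mass are at most $cN^{-1/2}|\bar\sigma_N|$. Lemma 2 completes the proof. ∎

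The first assertion concerns a fixed $G_0$, so it does not conflict with the local minimax bounds of [2] and [5]. It may be compared with [8], where the distance of order two is shown to have a weak limit at the scale $N^{-1/4}$.

Theorems 3–5 apply, under Assumption 1, to multivariate normal components with unknown mean and known covariance. They also apply to products of Poisson distributions with means bounded away from zero. In both cases $\|\psi_1\|_r\le ce^{c|X_1|}$, which gives Assumption 2, and Assumption 3 is the linear independence of exponential monomials.

They apply as well to multivariate $t$ location families, including the Cauchy. There $\|\psi_1\|_r$ is bounded, and Assumption 3 follows on taking Fourier transforms.

Normal components with both mean and covariance unknown violate Assumption 3, because of the heat equation. Their limit points are not determined here.
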